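\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{Rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PW}{\mathcal{P}(\mathcal{W})}

\title{A Short Proof of the Utility-Privacy Trade-off
Under Guessing Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guessing leakage counts the trials that a data release saves a brute-force attacker on average. Osia et al.\ showed that the largest $f$-information achievable within a given leakage budget is the value of a linear program, and is concave and piece-wise linear in the budget. We derive the same program from one observation: a posterior and its guessing cost together form a point of a fixed polytope. The proof is self-contained, and needs no rank partitions, cardinality bounding, continuity of the utility, or sensitivity analysis.
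\end{abstract}

\section{Introduction}

Data shared in return for a service is often correlated with something that its owner wants to keep secret. Even when the secret cannot be read off the shared data, an attacker who tests candidates one by one may learn which ones to test first. The designer of a release mechanism must therefore weigh the usefulness of the release against the work that it saves such an attacker.

Osia, Rassouli, Haddadi, Rabiee and G\"und\"uz \cite{osia} formalized this problem by means of \emph{guessing leakage}. Their main result \cite[Theorem 2]{osia} is that the optimal trade-off, although defined by a non-convex problem, is given by a linear program (LP). Their proof first bounds the output alphabet by a cardinality bounding argument, and obtains an optimizer by continuity and compactness. It then uses Massey's optimal guessing rule \cite{massey} to divide the simplex into $|\cX|!$ rank partitions on which the guessing entropy is linear, pulls these back through the channel, and decomposes posteriors within each resulting cell. The shape of the trade-off curve \cite[Corollary 1]{osia} is imported from LP sensitivity analysis. We know of no other proof in the literature.

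In this paper, we never determine which guessing order is optimal. The statement ``the attacker needs at least $s$ guesses on average'' says that \emph{every} order costs at least $s$. This is a finite system of linear inequalities in the posterior and $s$, so it defines a single polytope. From \cite{osia} we retain the use of posteriors and the step of decomposing into vertices and applying Jensen's inequality. In our polytope, that step alone gives the LP. The existence of an optimal mechanism, the cardinality bound and the shape of the curve then follow in a few lines each.

The tools are not new. The cell-by-cell method of \cite{osia} was used for total variation leakage in \cite{tv}, and is close to the posterior covers of \cite{lm}. Treating the level of an averaged constraint as an extra coordinate is an idea of Le Treust and Tomala \cite{ltt}, extended in \cite{ds}, who use it to express constrained persuasion problems as concave envelopes. That a convex function on a polytope has a concave envelope given by an LP over the vertices appears in Falk and Hoffman \cite{fh}. Reductions to a single polytope or cone are familiar for privacy constraints imposed on each output separately, such as perfect privacy \cite{perfect} and local differential privacy \cite{kov,nam}. Finally, our polytope is a truncated best-response polyhedron in the sense of game theory \cite{stengel}. Our contribution is to combine these ideas into a direct proof, which relies on none of the cited results.

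\textbf{Notations.} We write $[k]\triangleq\{1,\ldots,k\}$. The simplex of probability vectors on a finite set $\cW$ is $\PW$. The distribution of a random variable $W$ is the vector $\bp_W$, and $\bP_{X|W}$ is the matrix whose column $w$ is the distribution of $X$ given $W=w$. For a convex $f$ with $f(1)=0$, we put $D_f(p\|q)\triangleq\sum_y q(y)f(p(y)/q(y))$ and $I_f(Y;U)\triangleq D_f(p_{Y,U}\|p_Yp_U)$.

\section{System model}

\subsection{Preliminaries}

The model is that of \cite{osia}. The secret $X$, the useful data $Y$ and the curator's observation $W$ have finite alphabets, from which symbols of probability zero are removed. A \emph{mechanism} is a channel $p_{U|W}$, whose discrete output $U$ satisfies the Markov chain $(X,Y)-W-U$.

Let $\bq_u\in\PW$ be the posterior of $W$ given $U=u$. By the Markov chain, the posteriors of $X$ and $Y$ are $\bP_{X|W}\bq_u$ and $\bP_{Y|W}\bq_u$. Hence
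\begin{equation}\label{eq:util}
\E[\bq_U]=\bp_W,\qquad \E[d(\bq_U)]=I_f(Y;U),
\end{equation}
where $d(\bq)\triangleq D_f(\bP_{Y|W}\bq\,\|\,\bp_Y)$. The function $d$ is convex, since each of its terms is a positive multiple of $f$ composed with a linear function. We take $d$ to be finite.\footnote{This is automatic if $f(0)<\infty$, and is needed for the LP of \cite{osia} to have real coefficients. Without it, the proof of Theorem~\ref{thm:lp} still shows that the two optimal values agree, with the convention $0\cdot\infty=0$.}

A \emph{polytope} is a non-empty bounded subset of $\mathbb{R}^n$ defined by finitely many non-strict affine inequalities, an equation counting as two. Its \emph{vertices} are its extreme points. We need one textbook fact (see, e.g., \cite{schrijver}), whose standard proof is included for completeness.

\begin{Prop}\label{prop:vertex}
A polytope has finitely many vertices, and is their convex hull.
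\end{Prop}
\begin{proof}
For a point $\bz$ of the polytope, let $A_{\bz}$ be the affine subspace on which all the inequalities tight at $\bz$ hold with equality. Any segment in the polytope having $\bz$ in its interior lies in $A_{\bz}$. Thus, if $A_{\bz}=\{\bz\}$, then $\bz$ is a vertex. There are finitely many such points, as each is determined by its set of tight inequalities.

Otherwise, take a line through $\bz$ in $A_{\bz}$. It meets the polytope in a segment having $\bz$ in its interior, so $\bz$ is not a vertex. At each end of this segment an additional inequality is tight. By induction on the number of slack inequalities, both ends, and hence $\bz$, are convex combinations of vertices.
\end{proof}

\subsection{Guessing}

A \emph{guessing order} is a bijection $\sigma:\cX\to[|\cX|]$, where $\sigma(x)$ is the trial at which $x$ is tested. The guessing entropy is $H_G(X)\triangleq\min_\sigma\E[\sigma(X)]$. Its conditional version $H_G(X|U)$ is the average over $u$ of $\min_\sigma\E[\sigma(X)|U=u]$.

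\begin{defn}[\cite{osia}]
The \emph{guessing leakage} of a mechanism is $GL(X\to U)\triangleq H_G(X)-H_G(X|U)$.
\end{defn}

Let $\bc_\sigma$ be the vector with entries $\E[\sigma(X)|W=w]$, $w\in\cW$. Given $U=u$, the order $\sigma$ needs $\bc_\sigma^T\bq_u$ trials on average. Therefore,
\begin{equation}\label{eq:guess}
\E[h(\bq_U)]=H_G(X|U),\qquad
h(\bq)\triangleq\min_\sigma\bc_\sigma^T\bq\ \geq 1.
\end{equation}

\section{Utility-privacy trade-off}

For a budget $\epsilon\geq0$, the quantity of interest is
\begin{equation}\label{eq:t}
t(\epsilon)\triangleq
\sup_{p_{U|W}:\ GL(X\to U)\leq\epsilon} I_f(Y;U),
\end{equation}
with no bound on the size of the output alphabet. Consider the polytope
\begin{equation*}
\cK\triangleq\big\{(\bq,s):\ \bq\in\PW,\
1\leq s\leq\bc_\sigma^T\bq\ \ \forall\sigma\big\},
\end{equation*}
and let $(\bq_i,s_i)$, $i\in[k]$, be its vertices. The conditions on $s$ read $1\leq s\leq h(\bq)$. In particular, $s_i\leq h(\bq_i)$, and $(\bq,h(\bq))\in\cK$ for every $\bq\in\PW$.

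\begin{thm}[{\cite[Theorem 2]{osia}}]\label{thm:lp}
For every $\epsilon\geq0$, the supremum in (\ref{eq:t}) is attained, and is the value of the LP
\begin{equation}\label{eq:lp}
\begin{split}
t(\epsilon)=\max_{\ba\geq0}\ &\sum_{i=1}^k a_i\,d(\bq_i)\\
\text{s.t.}\ \ &\sum_{i=1}^k a_i\bq_i=\bp_W,\\
&\sum_{i=1}^k a_i\,h(\bq_i)\geq H_G(X)-\epsilon.
\end{split}
\end{equation}
\end{thm}

\begin{proof}
Take any mechanism with leakage at most $\epsilon$. By Proposition~\ref{prop:vertex}, for each value of $U$ we can write a convex combination
\begin{equation*}
\big(\bq_U,h(\bq_U)\big)=\sum_i\lambda_i(U)\,(\bq_i,s_i).
\end{equation*}
Put $a_i\triangleq\E[\lambda_i(U)]$.\footnote{Non-discrete outputs can be treated in the same way. If the direction of the line in the proof of Proposition~\ref{prop:vertex} is fixed once for each set of tight inequalities, then the coefficients $\lambda_i$ are Borel functions of the posterior.} Taking expectations, and using (\ref{eq:util}), (\ref{eq:guess}) and the convexity of $d$, we get
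\begin{align*}
\textstyle\sum_i a_i\bq_i&=\E[\bq_U]=\bp_W,\\
\textstyle\sum_i a_ih(\bq_i)&\geq\textstyle\sum_i a_is_i
 =H_G(X|U)\geq H_G(X)-\epsilon,\\
\textstyle\sum_i a_id(\bq_i)&\geq\E[d(\bq_U)]=I_f(Y;U).
\end{align*}
So $\ba$ is feasible, and its objective value is at least the utility of the mechanism.

Applied to a constant $U$, this shows that the LP is feasible. Its first constraint forces $\sum_ia_i=1$, so the feasible set is a polytope, and one of its vertices $\ba$ is optimal. Define
\begin{equation*}
p_{U|W}(i|w)\triangleq\frac{a_i\,\bq_i(w)}{p_W(w)},\qquad i\in[k].
\end{equation*}
This is a channel, by the first constraint. Output $i$ has probability $a_i$ and, if $a_i>0$, posterior $\bq_i$. By (\ref{eq:util}) and (\ref{eq:guess}), its leakage is at most $\epsilon$ and its utility is the value of the LP.
\end{proof}

\begin{corr}[{\cite[Corollary 1]{osia}}]\label{cor:pl}
On any interval $[0,e]$, and in particular on $[0,GL(X\to W)]$, the function $t$ is concave and consists of finitely many linear pieces.
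\end{corr}
\begin{proof}
The pairs $(\epsilon,\ba)$ with $\epsilon\in[0,e]$ and $\ba$ feasible in (\ref{eq:lp}) form a polytope. By Proposition~\ref{prop:vertex}, its image under the linear map $(\epsilon,\ba)\mapsto(\epsilon,\sum_ia_id(\bq_i))$ is the convex hull of finitely many points in the plane. By Theorem~\ref{thm:lp}, the graph of $t$ is the upper boundary of this (possibly degenerate) convex polygon.
\end{proof}

Both results are now proved. The remarks below check that nothing has been lost in comparison with \cite{osia}.

\begin{Rem}[The LP is the same]
The LP in \cite{osia} has the form (\ref{eq:lp}), with the posteriors ranging over the set $\mathbb{Q}$ of all extreme points of the cells $\mathcal{Q}_\sigma$. Here $\mathcal{Q}_\sigma$ consists of those $\bq\in\PW$ for which $\sigma$ lists the entries of $\bP_{X|W}\bq$ in non-increasing order. We have $\{\bq_i:i\in[k]\}=\mathbb{Q}$, so the two programs coincide up to repeated columns.
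\end{Rem}
\begin{proof}
An unsorted order is improved by a swap, and all sorted orders cost the same \cite{massey}. So $\bq\in\mathcal{Q}_\sigma$ if and only if $\bc_\sigma^T\bq=h(\bq)$, and $\bq\mapsto(\bq,\bc_\sigma^T\bq)$ is an affine bijection from $\mathcal{Q}_\sigma$ onto the face $\{s=\bc_\sigma^T\bq\}$ of $\cK$. The vertices of a face are the vertices of $\cK$ lying in it. Hence $\mathbb{Q}=\{\bq_i:s_i=h(\bq_i)\}$.

Any other vertex has $s_i=1$, since it is not interior to a vertical segment. It is then a vertex of $\PW\times\{1\}$, so $\bq_i$ is a point mass. A point mass is extreme in every cell that contains it, and so it already belongs to $\mathbb{Q}$.
\end{proof}

\begin{Rem}[Cardinality]
The bound $|\mathcal{U}|\leq|\cW|+1$, from which \cite{osia} starts, is a by-product here. By the proof of Proposition~\ref{prop:vertex}, the optimal vertex $\ba\in\mathbb{R}^k$ is the unique solution of its tight constraints, so these include $k$ independent equations. At most $|\cW|+1$ of those are not of the form $a_i=0$. Thus the mechanism constructed above uses at most $|\cW|+1$ outputs.
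\end{Rem}

\begin{Rem}[Other measures]
Only the convexity of $d$ was used. The proofs therefore cover the other utilities mentioned in \cite{osia}: the negative minimum mean square error, the negative error probability, and $GL(Y\to U)$. The multiplicative constraint $H_G(X)/H_G(X|U)\leq\gamma$, with $\gamma\geq1$, is the case $\epsilon=(1-1/\gamma)H_G(X)$ of Theorem~\ref{thm:lp}.

Likewise, $h$ may be any minimum of finitely many linear functions, provided that $h(\bp_W)$ replaces $H_G(X)$ and a lower bound on $h$ replaces the constant $1$ in $\cK$. For example, take $W=Y$, $h(\bq)=-\max_x(\bP_{X|W}\bq)(x)$ and $d(\bq)=\max_y\bq(y)$. Corollary~\ref{cor:pl} then recovers the piece-wise linearity of the privacy-constrained guessing probability \cite[Theorem 1]{asoodeh}, which was obtained there through directional derivatives in the space of stochastic matrices.
\end{Rem}

\section{Numerical Results}

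Suppose that a user wants to share one bit while keeping it costly to guess. Let $X=Y=W\in\{0,1\}$ with $\Pr\{X=1\}=p\in(0,\frac12]$, and identify a posterior with the probability $q$ that it gives to $1$. The two guessing orders cost $1+q$ and $2-q$. Hence $\cK$ is the triangle with vertices $(0,1)$, $(\frac12,\frac32)$ and $(1,1)$, which correspond to revealing a $0$, erasing the bit, and revealing a $1$.

Since $H_G(X)=1+p$, the privacy constraint in (\ref{eq:lp}) reads $a_2\geq2(p-\epsilon)$. When the utility is mutual information in bits, the objective is $H_b(p)-a_2$, where $H_b$ is the binary entropy. For $\epsilon\in[0,p]$, the optimal weights are thus $\ba=(1-2p+\epsilon,\ 2(p-\epsilon),\ \epsilon)$, and
\begin{equation*}
t(\epsilon)=H_b(p)-2(p-\epsilon).
\end{equation*}
These weights are the barycentric coordinates of $(p,H_G(X)-\epsilon)$ in the triangle. For $p=0.3$, the utility rises linearly from about $0.281$ bits at $\epsilon=0$ to about $0.881$ bits at $\epsilon=0.3$.

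\section{Conclusions and future work}

Recording the guessing cost next to the posterior replaces the rank partitions of \cite{osia} with one polytope. The LP, the existence of an optimal mechanism, the cardinality bound and the shape of the trade-off all follow from Jensen's inequality and the fact that a polytope is the convex hull of finitely many vertices. The simplification concerns the proof only: the LP is unchanged, and may be exponentially large. It would be useful to know for which utilities the at most $|\cW|+1$ relevant vertices can be found without listing the others.

\end{document}
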